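\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{Ran}

\begin{document}

\title{\textbf{The Cost of Changing the Weights\\ in the Method of Simultaneous Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For countably many orthogonal projections in a Hilbert space, linear convergence of the simultaneous projection method is known not to depend on the weights. We examine how far this fact extends without orthogonality. We prove that it holds for linear projections of norm at most one in every real Banach space, but at an exponential cost. If $N$ iterations bring the operator-norm error down to $1/2$ for one choice of weights, then the worst-case number of iterations needed for another choice has an exponential growth rate in $N$ equal to an explicit relative entropy. This rate is positive exactly when the weights differ and there are at least three projections. In that case the growth remains exponential in finite dimensional spaces within Banach--Mazur distance $1+\eps$ of Euclidean ones. For comparable weights, the worst-case rate over all spaces within this distance of a Hilbert space has the exact order $\eps^{3/2}\log(1/\eps)$ as $\eps\to0$, whereas for $\eps=0$ the cost is at most linear in $N$.

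\bigskip
\noindent\textbf{Key words and phrases:} Dichotomy; Lower bounds; Norm-one projection; Rates of convergence; Simultaneous projection method

\bigskip
\noindent\textbf{2020 Mathematics Subject Classification:} 41A25, 41A65, 47A35, 47J25.
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, let $r\in\{2,3,\ldots\}\cup\{\infty\}$ and let $P_i$, $i=1,\ldots,r$, be linear projections on $X$ with $\|P_i\|\le1$. Denote by $\Omega_r$ the set of all $\omega=\{\omega_i\}_{i=1}^r$ with positive entries and sum one. The simultaneous projection method iterates the operator
\[
T_\omega:=\sum_{i=1}^r\omega_iP_i .
\]
In this paper we ask how much slower the method can become when $\omega$ is replaced by another element $\lambda$ of $\Omega_r$. The weights are kept fixed during each run of the method.

\subsection{Related Work}

For finite $r$, the pointwise convergence of $\{T_\omega^k\}$ was proved by Lapidus \cite{Lap} in Hilbert spaces and by Reich \cite{Rei} in uniformly convex spaces. Badea and Lyubich \cite{BL} treated convex combinations of products of projections in uniformly convex and in uniformly smooth spaces, and also in reflexive spaces under an additional condition on the projections.

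We say that $\{T^k\}$ converges to $E$ \emph{linearly} if $\|T^k-E\|\le Cq^k$ for some $C>0$ and $q<1$. Pointwise convergence is \emph{arbitrarily slow} if for every null sequence $a_k\ge0$ there is $x$ with $\|T^kx-Ex\|\ge a_k$ for all $k$. The following result is due to Deutsch and Hundal \cite{DH}; see also \cite{BGM,BS}.

\begin{theorem}[Dichotomy]\label{th:DH}
If the powers of a linear contraction on a Banach space converge pointwise, then they converge either linearly or arbitrarily slowly.
\end{theorem}

This concerns one operator at a time. Reich and Zalas \cite[Theorems 3.3, 4.9 and 5.2]{RZ} showed that for orthogonal projections the same alternative occurs for all weights, even when $r=\infty$.

\begin{theorem}[Independence of the Weights]\label{th:RZ}
Let $P_i$ be the orthogonal projections onto closed subspaces $M_i$ of a Hilbert space and let $M:=\bigcap_iM_i$. Then $\|T_\omega^k-P_M\|=\|T_\omega-P_M\|^k$. The convergence of $\{T_\omega^k\}$ to $P_M$ is either linear for all $\omega\in\Omega_r$ or arbitrarily slow for all $\omega\in\Omega_r$.
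\end{theorem}

Their proof uses the Friedrichs angle in a weighted product space. For finite $r$, the deciding condition is the closedness of $\sum_iM_i^\perp$, in which the weights do not appear.

Less is known without orthogonality. Badea and Seifert \cite[Theorem 4.6]{BS} decide between the two alternatives, for a special class of projections in reflexive spaces, by the closedness of $\ran(I-T_\omega)$. Oppenheim \cite[Theorem 2.6]{Opp} gives a sufficient condition for linear convergence in Banach spaces. Both conditions involve the weights. In other settings, Sine \cite{Sin} studied convex combinations of commuting Markov operators, and Kindler and O'Donnell \cite{KO} proved that the dimension of the fixed space of a mixture of two finite dimensional quantum channels does not depend on the positive weights. We are not aware of an earlier version of Theorem \ref{th:RZ} for general Banach spaces, or of lower bounds of the kind given below.

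\subsection{Contribution and Organization of the Paper}

We measure speed by the \emph{halving time}
\begin{equation}\label{eq:halving}
N_\omega:=\min\{k\ge1\colon\|T_\omega^k-E_\omega\|\le1/2\},\qquad E_\omega:=\lim_{k\to\infty}T_\omega^k,
\end{equation}
where the limit is taken in the operator norm and $N_\omega:=\infty$ if it does not exist. Given $\omega,\lambda\in\Omega_r$, let $\Psi(N)$ be the supremum of $N_\lambda$ over all spaces and projections for which $N_\omega\le N$. Let $\Psi_\eps(N)$ be the same supremum restricted to spaces that admit a Hilbert norm with
\begin{equation}\label{eq:eps}
\|x\|_H\le\|x\|\le(1+\eps)\|x\|_H,\qquad x\in X.
\end{equation}
The case $\eps=0$ is the setting of Theorem \ref{th:RZ}. We call $\omega$ and $\lambda$ \emph{comparable} if $\kappa^{-1}\le\omega_i/\lambda_i\le\kappa$ for some $\kappa$ and all $i$, which is automatic for finite $r$. For such weights, $\Psi_0(N)\le\lceil2\kappa N\rceil$; see Remark \ref{rem:Hilbert}.

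Section \ref{sec:prelim} contains an insertion lemma on which our upper bounds rest. In Section \ref{sec:dich} we use it to show that $\Psi(N)$ is always finite. Thus linear convergence is independent of the weights in every Banach space. In every reflexive space, the only other possibility is arbitrarily slow convergence for all weights.

The next two sections show that the linear bound on $\Psi_0$ does not survive this extension. In Section \ref{sec:Banach} we prove that
\begin{equation}\label{eq:D}
\lim_{N\to\infty}\frac{\log\Psi(N)}N=D(\omega,\lambda):=\sum_{i\ne j}\omega_i\omega_j\log\frac{\omega_j(1-\lambda_i)}{\lambda_j(1-\omega_i)}\in[0,\infty],
\end{equation}
and that $D(\omega,\lambda)>0$ exactly when $r\ge3$ and $\omega\ne\lambda$. In Section \ref{sec:almost} we show that, in this case, $\Psi_\eps$ grows exponentially for every $\eps>0$. If the weights are also comparable, then for small $\eps$ its growth rate lies between two positive multiples of $\eps^{3/2}\log(1/\eps)$. The lower bound uses only three distinct oblique projections in a Euclidean space, all of whose products have norm at most $1+\eps$. We end with two examples which mark further limits of the theory. A lemma on trigonometric polynomials is proved in the Appendix.

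\section{Preliminaries}\label{sec:prelim}

We call $(X,\{P_i\}_{i=1}^r)$, as above, a \emph{system}. It is an \emph{$\eps$-system} if \eqref{eq:eps} holds. Both classes are closed under passing to closed invariant subspaces and to the corresponding quotients. For a word $w=(i_1,\ldots,i_n)$, put $P_w:=P_{i_n}\cdots P_{i_1}$, with $P_\emptyset:=I$. We write $\Ex$ for expectation.

In an $\eps$-system we have $\|P_w\|_H\le1+\eps$ and $(1+\eps)^{-1}\|A\|\le\|A\|_H\le(1+\eps)\|A\|$ for every operator $A$. Conversely, projections on a Hilbert space with $\sup_w\|P_w\|_H\le1+\eps$ form an $\eps$-system for the norm
\begin{equation}\label{eq:renorm}
\|x\|:=\sup_w\|P_wx\|_H .
\end{equation}

If $N_\omega<\infty$, then $E_\omega$ is a projection and $T_\omega E_\omega=E_\omega T_\omega=E_\omega$. Hence $\|T_\omega^k-E_\omega\|\le2^{-\lfloor k/N_\omega\rfloor}$ for $k\ge N_\omega$. Linear convergence is therefore equivalent to $N_\omega<\infty$. In general, $E_\omega$ may depend on $\omega$. In the systems that give our lower bounds, however, $E_\omega=E_\lambda=0$.

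\begin{remark}[Orthogonal Projections]\label{rem:Hilbert}
Let $\eps=0$, $\omega_i\le\kappa\lambda_i$ for all $i$, and $N_\omega\le N$. Then $I-T_\omega\le\kappa(I-T_\lambda)$ in the order of self-adjoint operators. By Theorem \ref{th:RZ},
\[
1-\|T_\lambda-P_M\|\ge\frac{1-\|T_\omega-P_M\|}{\kappa}\ge\frac{1-2^{-1/N}}\kappa\ge\frac1{2\kappa N},
\]
and so $N_\lambda\le\lceil2\kappa N\rceil$.
\end{remark}

The next lemma says that a short block, inserted at a random place into a long random product, hardly changes its mean. The truncation in its proof, and the role of relative entropy in Section \ref{sec:Banach}, are familiar from importance sampling; see Chatterjee and Diaconis \cite{CD}.

\begin{lemma}[Insertion]\label{lem:ins}
Let $\{A_i\}$ be a countable family of operators on a real or complex Banach space, all of whose finite products have norm at most $K$. Let $\mu$ be a probability vector with positive entries and put $T:=\sum_i\mu_iA_i$. Let $\nu$ be a summable scalar function on the words of length $m$, with sum one, and put $B:=\sum_w\nu(w)A_w$ and $L:=\nu/\mu^{\otimes m}$. If $s\ge m$ and $n\ge(J-1)s+m$, then
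\begin{equation}\label{eq:ins}
\Big\|T^n-\frac1J\sum_{j=0}^{J-1}T^{n-m-js}BT^{js}\Big\|\le K\Delta_J,\qquad\Delta_J:=\Ex\Big|1-\frac1J\sum_{j=0}^{J-1}L_j\Big|,
\end{equation}
where the $L_j$ are independent copies of $L$ under $\mu^{\otimes m}$. Moreover, $\Delta_J\to0$ as $J\to\infty$, and $\Delta_J\le(\Ex|L|^2/J)^{1/2}$. If $\nu\ge0$, then also
\begin{equation}\label{eq:trunc}
\Delta_J\le2\nu(L>t)+\sqrt{t/J},\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_1,\ldots,\xi_n$ be independent letters with law $\mu$, and let $L_j:=L(\xi_{js+1},\ldots,\xi_{js+m})$. These blocks are disjoint, so the $L_j$ are independent. For $W:=A_{\xi_n}\cdots A_{\xi_1}$ we have $\Ex W=T^n$ and $\Ex[L_jW]=T^{n-m-js}BT^{js}$. Since $\|W\|\le K$, this gives \eqref{eq:ins}.

As $\Ex L=1$, the next two assertions follow from the law of large numbers in $L^1$ and from computing the variance. For \eqref{eq:trunc}, write $L=L1_{\{L\le t\}}+L1_{\{L>t\}}$ and center the two parts separately. The first has second moment at most $t$ and the second has mean $\nu(L>t)$.
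\end{proof}

\begin{lemma}[Asymptotic Regularity]\label{lem:ar}
In every system, $\|T_\lambda^{n+1}-T_\lambda^n\|\le3/(\lambda_1\sqrt n)$ for all $\lambda\in\Omega_r$ and $n\ge1$.
\end{lemma}

\begin{proof}
Take $\mu=\lambda$, $s=2$ and $J=\lceil n/2\rceil$ in Lemma \ref{lem:ins}. Insert the word $(1)$ into $T_\lambda^n$ and the word $(1,1)$ into $T_\lambda^{n+1}$. Since $P_1^2=P_1$, the two averages in \eqref{eq:ins} coincide. The values of $\Ex L^2$ are $\lambda_1^{-1}$ and $\lambda_1^{-2}$, so the two powers differ by at most $2/(\lambda_1\sqrt J)$.
\end{proof}

\section{The Dichotomy in Banach Spaces}\label{sec:dich}

We first reduce all upper bounds to the case where the limit is zero. The identity \eqref{eq:bih} below is an operator form of the known fact that bounded functions on a group which are harmonic on both sides are constant; see \cite{Kai}.

\begin{lemma}[Reduction to the Zero Limit]\label{lem:red}
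Suppose that, in every system, $\|T_\omega^N\|\le1/2$ implies $\|T_\lambda^n\|\le1/2$. Then $\Psi(N)\le8n$. The same holds for $\eps$-systems and $\Psi_\eps$.
\end{lemma}

\begin{proof}
Consider a system with $N_\omega\le N$ and put $E:=E_\omega$. Apply Lemma \ref{lem:ins} with $\mu=\omega$ and $B=P_w$, multiply by $E$ on both sides and let $J\to\infty$. We obtain
\begin{equation}\label{eq:bih}
EP_wE=E\quad\text{for every word }w.
\end{equation}
Let $X_0$ be the closed span of all vectors $(P_w-I)Ex$. It is invariant, because
\[
P_i(P_w-I)E=(P_iP_w-I)E-(P_i-I)E,
\]
and $X_0\subset\ker E$ by \eqref{eq:bih}. Hence $X_1:=X_0+\ran E$ is closed. Moreover, $(P_w-I)X_1\subset X_0$ for all $w$. Thus $X_1$ is invariant and $(T_\lambda^k-I)X_1\subset X_0$ for all $k$.

The operator $E$ vanishes on $X_0$ and maps $X$ into $X_1$. Consequently, $T_\omega^N$ has norm at most $1/2$ both on $X_0$ and on $X/X_1$. By assumption, so does $T_\lambda^n$.

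Let $S:=T_\lambda^{sn}$, where $s\ge1$, let $\|x\|\le1$ and let $\eta>2^{-s}$. We may write $Sx=x_1+e$ with $x_1\in X_1$ and $\|e\|\le\eta$. Since $(T_\lambda^k-I)x_1\in X_0$, we get
\[
\|S(T_\lambda^k-I)Sx\|\le2^{-s}\cdot2(1+\eta)+2\eta .
\]
Letting $\eta\downarrow2^{-s}$ gives $\|T_\lambda^{2sn+k}-T_\lambda^{2sn}\|\le5\cdot2^{-s}$ for all $k$. Hence $\{T_\lambda^k\}$ is a Cauchy sequence, and the choice $s=4$ shows that $N_\lambda\le8n$.
\end{proof}

\begin{theorem}[Dichotomy]\label{th:dich}
For all $\omega,\lambda\in\Omega_r$ and all $N$, we have $\Psi(N)<\infty$. Consequently, every system satisfies exactly one of the following:
\begin{enumerate}[(i)]
\item The sequence $\{T_\omega^k\}$ converges linearly for every $\omega\in\Omega_r$.
\item The sequence $\{T_\omega^k\}$ converges in the operator norm for no $\omega\in\Omega_r$.
\end{enumerate}
If one of the limits in (i) is zero, then so are all of them. If $X$ is reflexive, then in case (ii) the sequence converges pointwise, and arbitrarily slowly, for every $\omega\in\Omega_r$.
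\end{theorem}

\begin{proof}
Assume that $\|T_\omega^N\|\le1/2$. Apply Lemma \ref{lem:ins} with $\mu=\lambda$, $\nu=\omega^{\otimes N}$, $m=s=N$ and $n=JN$. This gives $\|T_\lambda^{JN}\|\le1/2+\Delta_J$. Choose $J$, depending only on $\omega$, $\lambda$ and $N$, so that $\Delta_J\le1/6$. Then $\|T_\lambda^{2JN}\|\le4/9$. This proves the claim about zero limits, and $\Psi(N)\le16JN$ by Lemma \ref{lem:red}.

If $X$ is reflexive, the mean ergodic theorem gives $X=\ker(I-T_\omega)\oplus\overline{\ran(I-T_\omega)}$. By Lemma \ref{lem:ar}, $T_\omega^k\to0$ pointwise on the second summand. It remains to apply Theorem \ref{th:DH}.
\end{proof}

\section{The Optimal Exponent in Banach Spaces}\label{sec:Banach}

A word is \emph{reduced} if its adjacent letters differ. Let $\bar w$ be the reduced word obtained from $w$ by replacing each run of equal letters by one letter. Then $P_{\bar w}=P_w$. The reduction of an infinite sequence of independent letters with law $\omega$, respectively $\lambda$, is a Markov chain with transition probabilities
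\[
a_{ij}:=\frac{\omega_j}{1-\omega_i},\qquad\text{respectively}\qquad b_{ij}:=\frac{\lambda_j}{1-\lambda_i},\qquad j\ne i.
\]
Put $h_{ij}:=\log(a_{ij}/b_{ij})$ for $j\neq i$ and $h_{ii}:=0$. The constant in \eqref{eq:D} is a weighted sum of relative entropies,
\[
D:=D(\omega,\lambda)=\sum_i\omega_i(1-\omega_i)\sum_{j\ne i}a_{ij}h_{ij}.
\]
It vanishes exactly when, for each $i$, the ratio $\omega_j/\lambda_j$ is constant over $j\ne i$, that is, when $r=2$ or $\omega=\lambda$.

\begin{theorem}[Optimal Exponent]\label{th:Banach}
For all $\omega,\lambda\in\Omega_r$, we have $\lim_{N\to\infty}N^{-1}\log\Psi(N)=D(\omega,\lambda)$. The lower bound is realized by positive projections on $\ell^1$-spaces.
\end{theorem}

\begin{proof}
For $w=(i_1,\ldots,i_n)$, put $H(w):=\sum_{t<n}h_{i_ti_{t+1}}$, so that $H(w)=H(\bar w)$. The negative part of $h$ is integrable, since $a_{ij}\max\{0,-h_{ij}\}\le b_{ij}$. The law of large numbers, applied to even and odd $t$ separately, shows that
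\begin{equation}\label{eq:lln}
H(w)/N\to D\quad\text{in probability, when $w$ has law }\omega^{\otimes N}.
\end{equation}
For a reduced word $v=(i_1,\ldots,i_l)$, let $a(v):=\omega_{i_1}\prod_{t<l}a_{i_ti_{t+1}}$ and $b(v):=\lambda_{i_1}\prod_{t<l}b_{i_ti_{t+1}}$. These are the probabilities that the two chains begin with $v$.

\smallskip
\emph{Lower bound.} We may assume that $D>0$. Fix $d\in(0,D)$. Let $F$ consist of the reduced words $v$ of length at most $N$ with $H(v)\ge dN$. Let $\mathcal W$ be the set of reduced words, including the empty one, which contain no element of $F$ as a block of consecutive letters. On $X:=\ell^1(\mathcal W)$ define
\[
P_ie_v:=\begin{cases}e_{\overline{vi}},&\text{if }\overline{vi}\in\mathcal W,\\0,&\text{otherwise.}\end{cases}
\]
These are positive projections of norm one. Since $\overline{vw}$ ends with $\bar w$, we have $P_w=0$ whenever $\bar w\in F$. By \eqref{eq:lln}, $\|T_\omega^N\|\le1/2$ for all large $N$. Hence $N_\omega\le N$, and $E_\lambda=0$ by Theorem \ref{th:dich}.

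On the other hand, let $\xi_1,\xi_2,\ldots$ be independent letters with law $\lambda$. Then $\|T_\lambda^ke_\emptyset\|$ is the probability that the reduction of $(\xi_1,\ldots,\xi_k)$ belongs to $\mathcal W$. If it does not, then for some $t\le k$ the reduction of $(\xi_t,\xi_{t+1},\ldots)$ begins with a word from $F$. For $v\in F$ we have $b(v)\le e^{-dN}\lambda_{i_1}\prod_ta_{i_ti_{t+1}}$. Summing over each of the at most $N$ possible lengths gives $\sum_{v\in F}b(v)\le Ne^{-dN}$. Therefore $\|T_\lambda^k\|\ge1-kNe^{-dN}$ and $N_\lambda\ge e^{dN}/(2N)$.

\smallskip
\emph{Upper bound.} We may assume that $D<\infty$. Fix $\delta>0$ and consider any system with $\|T_\omega^N\|\le1/2$. All $o(1)$ terms below refer to $N\to\infty$ and do not depend on the system.

Let $\Lambda:=(1-\max_i\lambda_i)^{-1}$ and $\ell:=\lceil2\Lambda N\rceil$. Let $\nu$ be the law of $\bar w$ when $w$ has law $\omega^{\otimes N}$. Let $\mu$ be the law of $\bar w$ when $w$ has law $\lambda^{\otimes s}$ and $s$ is uniformly distributed on $\{1,\ldots,\ell\}$. Then
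\[
\sum_v\nu(v)P_v=T_\omega^N,\qquad\sum_v\mu(v)P_v=\bar T:=\frac1\ell\sum_{s=1}^\ell T_\lambda^s .
\]
Let $v=(i_1,\ldots,i_l)$ be reduced, with $l\le N$. Clearly, $\nu(v)\le a(v)$. Given that the reduced $\lambda$-sequence begins with $v$, its first $l$ runs have geometric lengths with means at most $\Lambda$. By Markov's inequality, their total length is at most $\ell$ with conditional probability at least $1/2$. Hence $\mu(v)\ge b(v)/(2\ell)$ and
\[
L(v):=\frac{\nu(v)}{\mu(v)}\le2\ell\,\frac{\omega_{i_1}}{\lambda_{i_1}}\,e^{H(v)}.
\]
The law of $i_1$ does not depend on $N$, so \eqref{eq:lln} gives $\nu(L>e^{(D+\delta)N})\to0$. Apply Lemma \ref{lem:ins} to the family $\{P_v\colon\mu(v)>0\}$, with $m=s=1$ and $n=J:=2\lceil e^{(D+2\delta)N}\rceil$. By \eqref{eq:trunc}, $\|\bar T^J\|\le1/2+o(1)$.

Finally, $\bar T^J=\Ex T_\lambda^Z$, where $Z$ is a sum of $J$ independent variables which are uniform on $\{1,\ldots,\ell\}$. Its mean $z=J(\ell+1)/2$ is an integer and $\Ex|Z-z|\le\ell\sqrt J$. For $n:=\ell^3J$, Lemma \ref{lem:ar} yields
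\[
\|T_\lambda^{n+z}-T_\lambda^n\bar T^J\|\le\frac{3\ell\sqrt J}{\lambda_1\sqrt n}=o(1).
\]
Thus $\|T_\lambda^{n+z}\|\le2/3$ for large $N$. Since $z\le n$, we get $\|T_\lambda^{4n}\|\le1/2$. By Lemma \ref{lem:red}, $\Psi(N)\le32\ell^3J$, and $\delta>0$ was arbitrary.
\end{proof}

\section{Almost Orthogonal Projections}\label{sec:almost}

The spaces used above are far from Hilbert spaces. We now show that an arbitrarily small departure from orthogonality already produces exponential growth, and we find the order of its rate.

\begin{theorem}[Optimal Order of the Exponent]\label{th:almost}
Let $r\ge3$ and let $\omega,\lambda\in\Omega_r$ be distinct and comparable. There are $c,C,\eps_0>0$, depending only on $\omega$ and $\lambda$, such that for $0<\eps\le\eps_0$,
\[
c\,\eps^{3/2}\log\frac1\eps\le\liminf_{N\to\infty}\frac{\log\Psi_\eps(N)}N\le\limsup_{N\to\infty}\frac{\log\Psi_\eps(N)}N\le C\,\eps^{3/2}\log\frac1\eps .
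\]
The lower bound does not require comparability, and it is realized in finite dimensional spaces with $P_i=P_3$ for all $i\ge3$.
\end{theorem}

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:almost}]
Let $0<\eps\le1/400$ and $K:=1+\eps$, and consider an $\eps$-system. We complexify the Hilbert space $(X,\|\cdot\|_H)$, which does not change the $H$-norms of real operators. For $z\in\mathbb C$, put
\[
\mu_i(z):=\lambda_i+z(\omega_i-\lambda_i),\qquad T(z):=\sum_i\mu_i(z)P_i,\qquad T:=T(0)=T_\lambda .
\]
Let $\mathcal U:=\{z\colon\operatorname{dist}(z,[0,1])<1/(10\kappa)\}$, where $\kappa$ is the comparability constant.

\smallskip
\emph{Step 1: $\|T(z)\|_H\le e^{4\eps}$ on $\mathcal U$.} Let $\|x\|_H=1$ and $Q_i:=I-P_i$. If $Q_ix\ne0$, let $d$ be the distance from $P_ix$ to the line $\mathbb CQ_ix$. This is also the distance from $x$ to that line, so $d\le1$. Since $P_i(P_ix+\zeta Q_ix)=P_ix$ for all $\zeta$, we have $\|P_ix\|_H\le Kd$. Therefore
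\[
|\langle Q_ix,P_ix\rangle|^2=(\|P_ix\|_H^2-d^2)\|Q_ix\|_H^2\le3\eps\|Q_ix\|_H^2 .
\]
For $z\in\mathcal U$ there is $t\in[0,1]$ with $|\mu_i(z)-\mu_i(t)|\le\mu_i(t)/10$ for all $i$. Put $\sigma^2:=\sum_i\mu_i(t)\|Q_ix\|_H^2$, so that $\sum_i|\mu_i(z)|\,\|Q_ix\|_H\le1.1\sigma$. Expanding the square of the norm of $T(z)x=x-\sum_i\mu_i(z)Q_ix$, we obtain
\[
\|T(z)x\|_H^2\le1-1.8\sigma^2+2.2\sqrt{3\eps}\,\sigma+1.21\sigma^2\le1+8\eps .
\]

\emph{Step 2: an improved insertion estimate.} For $m,J\ge1$, consider the polynomial
\[
G(z):=T^{Jm}-\frac1J\sum_{j=0}^{J-1}T^{(J-1-j)m}T(z)^mT^{jm}.
\]
By Step 1, $\|G(z)\|_H\le6e^{4\eps m}$ on $\mathcal U$. Next, apply Lemma \ref{lem:ins} with $\mu=\lambda$ and $\nu=\mu(z)^{\otimes m}$. Here
\[
\Ex|L|^2=\Big(1+|z|^2\sum_i\frac{(\omega_i-\lambda_i)^2}{\lambda_i}\Big)^m\le e^{\kappa^2|z|^2m}.
\]
Hence $\|G(z)\|_H\le6e^{4\eps m}J^{-1/2}$ for $|z|\le\sqrt\eps/\kappa$.

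Let $f$ map the unit disc conformally onto $\mathcal U$, with $f(0)=0$. The Schwarz lemma gives $|f(\zeta)|\le2|\zeta|$. The number $\rho:=|f^{-1}(1)|\in[1/2,1)$ depends only on $\kappa$. Apply Hadamard's three circles theorem to $G\circ f$, with radii $\sqrt\eps/(2\kappa)$, $\rho$ and an outer radius tending to one. We get
\[
\|G(1)\|_H\le6e^{4\eps m}J^{-\tau/2},\qquad\tau:=\frac{\log(1/\rho)}{\log(2\kappa/\sqrt\eps)} .
\]
From now on, $J:=\lceil e^{10\eps m/\tau}\rceil$. Then $\|G(1)\|_H\to0$ as $m\to\infty$, and $\|T^{Jm}-T^{(J-1)m}\|_H\to0$ by Lemma \ref{lem:ar}. Both limits are uniform over all $\eps$-systems.

\smallskip
\emph{Step 3: a further factor $\sqrt\eps$.} Put $s:=\lfloor1/(20\sqrt\eps)\rfloor\ge1/(40\sqrt\eps)$ and $S:=T_\omega^m$. We claim that for all large $m$,
\begin{equation}\label{eq:claim}
\|S^s\|\le1/2\quad\Longrightarrow\quad\|T^{Jm}\|\le1-\eps .
\end{equation}
Suppose that $\|S^s\|\le1/2$, but $\|T^{Jm}\|>1-\eps$. Choose $x\in X$ with $\|x\|_H=1$ and $\|T^{Jm}x\|_H>1-2\eps$, and put $x_j:=T^{jm}x$. By Step 2, the vector
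\[
\frac1J\sum_{j=0}^{J-1}T^{(J-1-j)m}(x_j+Sx_j)=T^{(J-1)m}x+T^{Jm}x-G(1)x
\]
has $H$-norm at least $2-5\eps$. Hence $\|x_j+Sx_j\|_H\ge(2-5\eps)/K\ge2-7\eps$ for some $j$. Both $x_j$ and $Sx_j$ have $H$-norm at most $K$. Thus $\|x_j\|_H\ge1-8\eps$ and, by the parallelogram law,
\[
\|x_j-Sx_j\|_H^2\le4K^2-(2-7\eps)^2\le36\eps .
\]
Since $S$ is a contraction on $X$, it follows that
\[
0.49\le\tfrac12\|x_j\|\le\|x_j-S^sx_j\|\le s\|x_j-Sx_j\|\le6Ks\sqrt\eps<0.31 .
\]
This contradiction proves \eqref{eq:claim}.

Now let $\|T_\omega^N\|\le1/2$, with $N$ large, and take $m:=\lceil N/s\rceil$. By \eqref{eq:claim}, $\|T^{n}\|\le1/2$ for $n:=Jm\lceil1/\eps\rceil$. Lemma \ref{lem:red} gives $\Psi_\eps(N)\le8n$, and so
\[
\limsup_{N\to\infty}\frac{\log\Psi_\eps(N)}N\le\frac{10\eps}{\tau s}\le\frac{400\,\eps^{3/2}}\tau\le C\eps^{3/2}\log\frac1\eps .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

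We first construct two operators, close to the identity, which detect the bias of a coin. They record the tosses as small rotations, an idea we take from the quantum automaton of Aaronson and Drucker \cite{AD}. We combine it with a cyclic counter and with a test function which is very flat at the origin. In the next proposition all norms are Euclidean.

\begin{proposition}\label{prop:two}
Let $0<q<p<1$. There are $c_0,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $1/\delta$ is an integer and $h$ is a sufficiently large integer (depending on $p,q,\delta$), then there are operators $B_1,B_2$ on a Euclidean space $Y$ and vectors $y,y'\in Y$ such that, with $S_\beta:=\beta B_1+(1-\beta)B_2$:
\begin{enumerate}[(i)]
\item $\|B_a-I\|\le4\delta$ for $a=1,2$, and all products of $B_1,B_2$ have norm at most $1+\delta$;
\item $\|S_p^t\|\le3\delta$ for all $t\ge3h/\delta$;
\item $\|y\|\|y'\|\le1+\delta$, and $\langle S_q^ty,y'\rangle\ge3/4$ for $0\le t\le\exp(c_0\sqrt\delta\log(1/\delta)\,h)$.
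\end{enumerate}
\end{proposition}

\begin{proof}
We work over $\mathbb C$; at the end, $Y$ is regarded as a real space with the real part of the inner product. The constants $c_1,c_2>0$ depend only on $p$ and $q$. With $C_0$ from Lemma \ref{lem:trig}, put
\[
n:=\frac h\delta,\qquad\gamma:=\frac\pi{2(p-q)n},\qquad b:=\Big\lceil\sqrt{C_0/\delta}\,\Big\rceil,\qquad k:=\Big\lfloor\frac\delta{4b\gamma}\Big\rfloor .
\]
For large $h$ we have $k\ge c_1\sqrt\delta\,h$. Let $\phi(\theta)=\sum_{|l|\le4kb}\phi_le^{il\theta}$ be given by that lemma. Then $\sum_l|\phi_l|\le1+\delta$ and $|\phi(\theta)-\cos\theta|\le\delta$.

On the space $Y_0:=\mathbb C^{8kb+1}$, with coordinates indexed by $|l|\le4kb$, define
\[
U(\theta):=\operatorname{diag}(e^{il\theta}),\qquad f:=\big(|\phi_l|^{1/2}\big)_l,\qquad g:=\big(\operatorname{sgn}(\phi_l)|\phi_l|^{1/2}\big)_l,\qquad Rx:=\langle x,g\rangle f .
\]
Then $\|R\|=\|f\|\|g\|\le1+\delta$, $\langle U(\theta)f,g\rangle=\phi(\theta)$ and $RU(\theta)R=\phi(\theta)R$. Let $Y:=Y_0^h$, let $U(\theta)$ act on each of the $h$ components, and put
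\[
V(x_1,\ldots,x_h):=(Rx_h,x_1,\ldots,x_{h-1}),\qquad B_a:=\big((1-\delta)I+\delta V\big)U(\theta_a),
\]
where $\theta_1:=(1-q)\gamma$ and $\theta_2:=-q\gamma$.

\smallskip
\emph{Proof of (i).} Since $\|U(\theta_a)-I\|\le4kb\gamma\le\delta$, we have $\|B_a-I\|\le\delta+\delta(2+\delta)\le4\delta$.

A product of $t$ operators $B_a$ is a convex combination of products $W$ of $t$ \emph{steps}, each of the form $U(\theta_a)$ or $VU(\theta_a)$. Call a step of the second kind a \emph{tick}. The operator $W$ permutes the components cyclically, and each component is acted on by $R$ at every $h$-th tick. Follow one component and cut the sequence of steps after each of its, say $m$, encounters with $R$. This yields $m+1$ \emph{stretches}, the last possibly empty. Each contains at most $h$ ticks, and all but the first and the last contain exactly $h$. Let $\Theta_0,\ldots,\Theta_m$ be the sums of the angles in these stretches. The component is multiplied by $U(\Theta_0)$ if $m=0$, and otherwise by
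\begin{equation}\label{eq:block}
\phi(\Theta_1)\cdots\phi(\Theta_{m-1})\,U(\Theta_m)RU(\Theta_0).
\end{equation}
The norm of $W$ is the largest of the norms of these $h$ operators. Since $|\phi|\le1$, we get $\|W\|\le1+\delta$.

In the rest of the proof we use $S_\beta^t=\Ex W$, where the steps are independent, each is a tick with probability $\delta$, and independently has $a=1$ with probability $\beta$.

\smallskip
\emph{Proof of (ii).} For $\beta=p$, the mean angle of a step is $\pi/(2n)$. By Kolmogorov's maximal inequality, with probability $1-O(h^{-1/3})$ the following holds for all $s\le3n$. The number of ticks in the first $s$ steps is within $h^{2/3}$ of $\delta s$, and their angle sum is within $h^{-1/3}$ of $\pi s/(2n)$. Here the $O$-constants may depend on $p,q,\delta$.

On this event the first $3n$ steps contain at least $2h$ ticks. Thus every component has $m\ge2$, its second stretch has length $n(1+O(h^{-1/3}))$, and $\Theta_1=\pi/2+O(h^{-1/3})$. For large $h$ this gives $|\phi(\Theta_1)|\le2\delta$. By \eqref{eq:block},
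\[
\|S_p^t\|\le(1+\delta)\big(2\delta+O(h^{-1/3})\big)\le3\delta,\qquad t\ge3n .
\]

\emph{Proof of (iii).} Let $y:=h^{-1/2}(f,\ldots,f)$ and $y':=h^{-1/2}(g,\ldots,g)$. By \eqref{eq:block}, $\langle Wy,y'\rangle$ is the average over the $h$ components of the products $\phi(\Theta_0)\cdots\phi(\Theta_m)$. In particular, it is at least $-1$.

Put $\eta:=\delta^{1/8}/(2b)$. Consider the event that, among the $t$ steps, any $2n$ consecutive ones contain more than $h$ ticks, and any at most $2n$ consecutive ones have angle sum in $[-\eta,\eta]$. For $\beta=q$, the angles have mean zero and lie in an interval of length $\gamma$. The Chernoff and Hoeffding bounds show that the event fails with probability at most
\[
t\big(e^{-h/4}+4ne^{-\eta^2/(n\gamma^2)}\big)\le t\big(e^{-h/4}+4ne^{-c_2\delta^{1/4}h}\big),
\]
because $\eta^2$ is of order $\delta^{5/4}$ and $n\gamma^2$ is of order $\delta/h$. On the event, every stretch has fewer than $2n$ steps. Hence $|\Theta_l|\le\eta$ and, by Lemma \ref{lem:trig}, $\phi(\Theta_l)\ge1-2\delta^{k/4}$ for all $l$. Since $m\le t$, we arrive at
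\[
\langle S_q^ty,y'\rangle\ge1-2(t+1)\delta^{c_1\sqrt\delta\,h/4}-2t\big(e^{-h/4}+4ne^{-c_2\delta^{1/4}h}\big).
\]
Take $c_0:=c_1/8$, and take $\delta_0<1/4$ so small that $c_0\sqrt\delta\log(1/\delta)<\min\{1/4,c_2\delta^{1/4}\}$ for $\delta\le\delta_0$. As $h\to\infty$, the right-hand side tends to one, uniformly for $t$ in the stated range.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:almost}]
Since $\omega\ne\lambda$, we may relabel the indices so that $\omega_1/\lambda_1>\omega_2/\lambda_2$. Put
\[
\alpha:=\omega_1+\omega_2<1,\qquad p:=\frac{\omega_1}{\omega_1+\omega_2}>q:=\frac{\lambda_1}{\lambda_1+\lambda_2}.
\]
Let $\eps\le\min\{1/10,\delta_0\}$ and $\delta:=1/\lceil20/\eps\rceil$. For large $N$, apply Proposition \ref{prop:two} with $h:=\lfloor\alpha(1-\alpha)\delta N/4\rfloor$. On the Euclidean space $X:=Y\oplus Y$, with norm $\|\cdot\|_H$, define
\begin{equation}\label{eq:three}
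P[B](x,u):=\big(x,\delta^{-1/2}(B-I)x\big),\qquad P_*(x,u):=\big(x+\delta^{1/2}u,\,0\big),
\end{equation}
and let $P_1:=P[B_1]$, $P_2:=P[B_2]$ and $P_i:=P_*$ for $i\ge3$. We have
\[
P[B]P[B']=P[B],\qquad P_*^2=P_*,\qquad P_*P[B](x,u)=(Bx,0).
\]
In particular, all these operators are projections.

Apply any nonempty product of them to $(x,u)$. The first coordinate of the result is $\Pi x$ or $\Pi(x+\delta^{1/2}u)$, where $\Pi$ contains one factor $B$ for each place at which $P[B]$ is immediately followed by $P_*$. The second coordinate is either zero or $\delta^{-1/2}(B-I)$ applied to the first. If all the operators $B$ involved satisfy $\|B-I\|\le4\delta$, then the product has $H$-norm at most
\begin{equation}\label{eq:prod}
(1+\delta)^{1/2}(1+16\delta)^{1/2}\|\Pi\|.
\end{equation}
By Proposition \ref{prop:two}(i), $\|P_w\|_H\le e^{10\delta}\le1+\eps$ for all $w$. The norm \eqref{eq:renorm} thus makes $X$ an $\eps$-system.

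Since $P[B]$ is affine in $B$, we have $T_\omega=\alpha P[S_p]+(1-\alpha)P_*$. Hence $T_\omega^N$ is the mean of a random product for which $\Pi=S_p^Z$, where $Z/N\to\alpha(1-\alpha)$ in probability. In particular, $Z\ge3h/\delta$ with probability tending to one. By \eqref{eq:prod} and Proposition \ref{prop:two}(ii),
\[
\|T_\omega^N\|\le(1+\eps)^2\big(3\delta+o(1)\big)\le1/2
\]
for large $N$. Thus $N_\omega\le N$, and $E_\lambda=0$ by Theorem \ref{th:dich}.

In the same way, the first coordinate of $T_\lambda^t(y,0)$ equals $\Ex S_q^{Z'}y$ for a random integer $Z'\le t$. By Proposition \ref{prop:two}(iii),
\[
\|T_\lambda^t\|\ge\frac{3}{4(1+\eps)(1+\delta)}>\frac12\qquad\text{for }t\le\exp\big(c_0\sqrt\delta\log(1/\delta)\,h\big).
\]
Consequently,
\[
\liminf_{N\to\infty}\frac{\log\Psi_\eps(N)}{N}\ge\frac{c_0\alpha(1-\alpha)}4\,\delta^{3/2}\log\frac1\delta .
\]
Since $\eps/21\le\delta\le\eps/20$, the proof is complete.
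\end{proof}

\subsection{Two Further Limitations}

For finitely many orthogonal projections, closedness of $\sum_i\ker P_i$ is equivalent to linear convergence, and starting points in this sum converge at the rate $O(k^{-1/2})$; see \cite[Theorems 5.2 and 5.4]{RZ}. Neither statement extends to any $\eps>0$.

\begin{example}
Let $3\le r<\infty$ and $0<\eps\le1$. Use \eqref{eq:three} with $\delta=\eps/20$, $Y=\ell^2$ and $B_1=B_2=B:=\operatorname{diag}(1-\delta/j)_{j\ge1}$. By \eqref{eq:prod} and \eqref{eq:renorm}, we obtain an $\eps$-system. Here
\[
\ker P_1+\ker P_3=(\{0\}\oplus Y)+\{(-\delta^{1/2}u,u)\colon u\in Y\}=X .
\]
Since $B^t\to0$ pointwise, also $T_\omega^k\to0$ pointwise. Testing on $(e_j,0)$ and letting $j\to\infty$ shows that $\|T_\omega^k\|_H\ge1$ for all $k$. By Theorem \ref{th:DH}, the convergence is arbitrarily slow, although every starting point lies in the closed sum of the kernels.
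\end{example}

Finally, in nonreflexive spaces, operator-norm convergence cannot be replaced by pointwise convergence in Theorem \ref{th:dich}.

\begin{example}
Let $r\ge3$ and $\omega\ne\lambda$, and let $p>q$ be as in the last proof. Let $\Sigma_+$ and $\Sigma_-$ be the forward and backward shifts on $Y=\ell^1$, where $\Sigma_-e_1=0$. Put $B_a:=\beta_a\Sigma_++(1-\beta_a)\Sigma_-$, with $\beta_1:=(p+q)/4$ and $\beta_2:=\beta_1+1/2$. The projections \eqref{eq:three}, with $\delta=1$, have uniformly bounded products. They therefore form a system after a renorming as in \eqref{eq:renorm}.

The operator $S_p$ describes a random walk which drifts towards the boundary and is killed there. Thus $S_p^t\to0$ and $T_\omega^k\to0$ pointwise. The walk described by $S_q$ drifts to infinity and survives with positive probability. Hence the first coordinate of $T_\lambda^k(e_1,0)$ tends to zero entrywise, but not in norm, and $\{T_\lambda^k(e_1,0)\}$ does not converge.
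\end{example}

\section{Appendix}

We construct a trigonometric polynomial which is close to the cosine in the Wiener norm and has a maximum of high order at the origin. It is essential that $C_0$ does not depend on $k$.

\begin{lemma}[Flattened Cosine]\label{lem:trig}
There is an absolute constant $C_0\ge1$ such that, for all integers $b\ge2$ and $k\ge1$, there is a real even trigonometric polynomial $\phi(\theta)=\sum_{|l|\le4kb}\phi_le^{il\theta}$ which satisfies, for all real $\theta$,
\[
\sum_l|\phi_l|\le1+\frac{C_0}{b^2},\qquad|\phi(\theta)-\cos\theta|\le\frac{C_0}{b^2},\qquad|\phi(\theta)|\le1,\qquad1-\phi(\theta)\le2(2b\theta)^{2k}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Bernstein polynomial of degree $2k$ of the function $\min\{1,2t\}$. That is, $\Gamma(t)=\Ex\min\{1,\xi/k\}$, where $\xi$ counts the successes in $2k$ independent trials with success probability $t$. On $[0,1]$ we have
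\[
0\le\Gamma(t)\le\min\{1,2t\},\qquad0\le\Gamma'(t)\le2,\qquad1-\Gamma(t)\le4^k(1-t)^k .
\]
The bound on $\Gamma'$ holds because the slopes of $\min\{1,2t\}$ lie in $[0,2]$. The last bound holds because $\xi<k$ requires at least $k$ failures. Put
\[
F(\theta):=\Big|\frac1b\sum_{l=0}^{b-1}e^{il\theta}\Big|^2,\qquad u:=F^2,\qquad\psi(\theta):=(1-\cos\theta)\,\Gamma(u(\theta)),\qquad\phi(\theta):=\cos\theta+\psi(\theta).
\]
The degree of $\phi$ is at most $4k(b-1)+1\le4kb$. Moreover,
\[
1-\phi(\theta)=(1-\cos\theta)\big(1-\Gamma(u(\theta))\big)\in[0,2].
\]
From $F(\theta)=b^{-2}\sum_{l,l'}\cos((l-l')\theta)\ge1-b^2\theta^2/2$ we get $1-u(\theta)\le b^2\theta^2$. This proves the last two assertions.

For the first two, it suffices to show that the Fourier coefficients of $\psi$ satisfy $\sum_l|\psi_l|\le C_0b^{-2}$. Below, $C$ denotes absolute constants and $|\theta|\le\pi$. We have $u=v^4$, where $v(\theta):=\sin(b\theta/2)/(b\sin(\theta/2))$ satisfies
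\[
|v(\theta)|\le\frac{C}{1+b|\theta|},\qquad|v'(\theta)|\le\frac{Cb}{1+b|\theta|}.
\]
Consequently,
\[
|\psi(\theta)|\le\theta^2u\le\frac{Cb^{-2}}{(1+b|\theta|)^2},\qquad|\psi'(\theta)|\le2|\theta|u+\theta^2|u'|\le\frac{Cb^{-1}}{(1+b|\theta|)^2}.
\]
By Parseval's identity, $\sum_l(b^2+l^2)|\psi_l|^2\le Cb^{-3}$. As in the Carlson--Beurling inequality, we conclude by the Cauchy--Schwarz inequality that
\[
\sum_l|\psi_l|\le\Big(\sum_l\frac1{b^2+l^2}\Big)^{1/2}\Big(\sum_l(b^2+l^2)|\psi_l|^2\Big)^{1/2}\le Cb^{-2}.\qedhere
\]
\end{proof}

\end{document}
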